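\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf{T}}}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{On an Elementary Way to Distinguish Modularity Near One from Modularity Near Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DasGupta and Desai used algorithms for small-set expansion to distinguish, in sub-exponential time, regular graphs of modularity at least $1-\eps$ from those of modularity at most $\eps$, for $\eps=10^{-6}$. We give a short elementary proof of their theorem. It yields a deterministic polynomial-time algorithm and works for every $0<\eps<1/20$. The algorithm makes at most $n$ straight moves in the cube $[-1,1]^n$ and counts the coordinates that have reached $\pm1$. Polynomial time was already attainable by semidefinite programming. The present proof needs only Sylvester's criterion and the computation of integer determinants.
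\end{abstract}

\begin{keyword}
Modularity clustering \sep quadratic form \sep partial coloring

\MSC[2010] 68Q25 \sep 68W25
\end{keyword}

\end{frontmatter}

\section{Introduction and Definitions}

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ nodes and $m\geq1$ edges. Its adjacency matrix is $A=[a_{u,v}]$, and $d_v$ is the degree of the node $v$. We use the following terminology, the first two items of which come from~\cite{NG04,N06}.

\medskip\noindent
{\bf (a)} The \emph{modularity} of a possibly empty set $S\subseteq V$ that spans $e(S)$ edges is
\[
\M(S)=\frac{1}{2m}\sum_{u,v\in S}\Big(a_{u,v}-\frac{d_ud_v}{2m}\Big)
=\frac{e(S)}{m}-\Big(\sum_{v\in S}\frac{d_v}{2m}\Big)^2 .
\]

\noindent
{\bf (b)} The parts of a partition $\cS$ of $V$ are called \emph{communities}. We put $\M(\cS)=\sum_{S\in\cS}\M(S)$ and write $\opt(G)$ for the maximum of $\M(\cS)$ over all partitions.

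\medskip\noindent
{\bf (c)} We write $\one_S$ for the indicator vector of $S$, $\one$ for $\one_V$, $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix and $J$ for the all-ones matrix.

\medskip
The subject of this note is the following theorem.

\begin{theorem}[DasGupta and Desai~\cite{DD}]\label{old}
For some constant $0<\eps<1/2$, there is an algorithm that distinguishes regular graphs with $\opt(G)\geq1-\eps$ from regular graphs with $\opt(G)\leq\eps$ in time $2^{O(\delta n)}$, where $0<\delta<1$ depends only on $\eps$.
\end{theorem}

The proof in~\cite{DD} takes $\eps=10^{-6}$. It passes to two communities, splits into cases according to the threshold rank of $G$, and calls two algorithms of Arora, Barak and Steurer~\cite{ABS10}.

The simplest other route that we know goes through additive approximation, since an additive error $\alpha$ separates the two cases whenever $\eps<(1-\alpha)/2$. Polynomial-time algorithms were given with $\alpha=0.4672$ by Dinh, Li and Thai~\cite{DLT}, with $\alpha=0.42084$ by Kawase, Matsui and Miyauchi~\cite{KMM}, and with $\alpha=0.3790$ by Garc\'ia-Soriano and Miyauchi~\cite{GM}. These results allow larger $\eps$ than ours does. Each needs a polynomial-time solver for semidefinite programs and an analysis of hyperplane or Gaussian rounding. The proof below needs neither, and it uses no form of Cheeger's or Grothendieck's inequality.

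Its ideas have the following precedents. Moving inside a cube and freezing the coordinates that reach the boundary is the method of Beck and Fiala~\cite{BF}. Following directions of large curvature appears in the work of Subag~\cite{Sub}, and repeatedly examining a quadratic form on the undecided nodes appears in Trevisan's Max-Cut algorithm~\cite{Tre}. Our upper bound on $\opt(G)$ is a variant of the spectral and robustness bounds of McDiarmid and Skerman~\cite{MS}; see also~\cite{LMS}. The rounding of a quadratic form without square terms is standard; see, e.g., \cite{CW}.

The closest results concern discrepancy. Alon et al.~\cite{ACHKRS} used Grothendieck's inequality to show that low discrepancy forces a spectral gap once a few nodes are discarded. Janzer, Tomon and Yip~\cite[Theorem~1.9]{JTY} deduce that a matrix has large positive discrepancy when all its large principal submatrices have a large eigenvalue. Our lower bound on $\opt(G)$ is an algorithmic instance of this principle. We have not compared our argument with the proof in~\cite{JTY}, and we claim priority neither for the principle nor for proving it by a walk. What we contribute is the resulting short proof of Theorem~\ref{old}, which invokes none of the results above.

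\section{Our Result}

\begin{theorem}\label{main}
There is a deterministic algorithm that, given a $d$-regular graph $G$ with any $d\geq1$, runs in time polynomial in $n$ and either
\begin{itemize}
\item reports correctly that $\opt(G)<19/20$, or
\item outputs a partition $\cS$ into two communities with $\M(\cS)\geq1/20$.
\end{itemize}
\end{theorem}

\begin{remark}[Theorem~\ref{main} implies Theorem~\ref{old}]
Let $0<\eps<1/20$; for instance, let $\eps=10^{-6}$. The first outcome is impossible if $\opt(G)\geq1-\eps$, and the second is impossible if $\opt(G)\leq\eps$. The running time is $O(2^{\delta n})$ for every fixed $\delta>0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
Every partition satisfies $\M(\cS)\leq1-\sum_{S\in\cS}|S|^2/n^2\leq1-1/n$. So if $n<20$ we report that $\opt(G)<19/20$. Assume from now on that $n\geq20$.

\subsection*{Algebraic Preliminaries}

Let $B=A/d-J/n$, the normalized modularity matrix of~\cite{N06}, and let $q(x)=x\T Bx$. Then
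\[
B\one=0\qquad\text{and}\qquad \M(S)=q(\one_S)/n\quad\text{for all }S\subseteq V .
\]
Call a vector $x\in\mathbb{R}^V$ \emph{good} if $q(x)\geq\|x\|^2/2$. Equivalently, $x\T Nx\leq0$, where $N$ is the symmetric integer matrix $dn(I-2B)$.

\subsection*{The Walk}

We maintain a good vector $x\in[-1,1]^V$, initially $x=0$, and its set of \emph{free} nodes $F=\{v:|x_v|<1\}$.

\begin{quote}
While there is a good vector $y\neq0$ that vanishes outside $F$: choose its sign so that $x\T Ny\leq0$, and replace $x$ by $x+ty$, where $t>0$ is the largest number with $x+ty\in[-1,1]^V$.
\end{quote}

\noindent
The vector $x$ stays good, because
\[
(x+ty)\T N(x+ty)=x\T Nx+2t\,x\T Ny+t^2\,y\T Ny\leq0 .
\]
Each move removes at least one node from $F$ and adds none, so the walk stops after at most $n$ moves. Consider the final $x$ and $F$, and let $z=1-|F|/n$ be the fraction of coordinates equal to $\pm1$.

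\medskip\noindent
{\bf Case I: $z<3/10$.}

\smallskip
Let $S\subseteq V$. Since the walk has stopped, $\one_{S\cap F}$ is either zero or not good. Hence $\M(S\cap F)\leq|S\cap F|/(2n)$. Adding a node to a set adds at most $d$ edges, so by definition~(a) it raises the modularity by at most $d/m=2/n$. Therefore
\[
\M(S)\leq\frac{|S\cap F|}{2n}+\frac{2\,|S\setminus F|}{n}.
\]
Summing over the communities of an optimal partition gives
\[
\opt(G)\leq\frac{1-z}{2}+2z<\frac{19}{20},
\]
and we report this.

\medskip\noindent
{\bf Case II: $z\geq3/10$.}

\smallskip
Since $x$ is good, $q(x)\geq\|x\|^2/2\geq zn/2$. Every diagonal entry of $B$ is $-1/n$, so the function $h(w)=q(w)+\|w\|^2/n$ is affine in each coordinate of $w$. We can thus move the coordinates of $x$ to $\pm1$, one at a time, without decreasing $h$. The resulting $s\in\{-1,1\}^V$ satisfies
\[
q(s)+1=h(s)\geq h(x)\geq q(x)\geq zn/2 .
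\]
Split $V$ according to the signs of $s$. The two sides have indicator vectors $(\one\pm s)/2$. As $B\one=0$, each side has modularity $q(s)/(4n)$, and the total is
\[
\frac{q(s)}{2n}\geq\frac z4-\frac1{2n}\geq\frac3{40}-\frac1{40}=\frac1{20}.
\]
In particular, neither side is empty. We output this partition.

\subsection*{Running Time}

It remains to find the vectors $y$ and to bound the sizes of the numbers. We use two textbook facts. A real symmetric matrix whose leading principal minors are all positive is positive definite (Sylvester's criterion). The determinant of an integer matrix can be computed in polynomial time~\cite{Edm}.

Order the nodes of the current set $F$. Let $N_k$ be the principal submatrix of $N$ on the first $k$ of them, and put $\Delta_k=\det N_k$ and $\Delta_0=1$. If every $\Delta_k$ is positive, then by Sylvester's criterion no admissible $y$ exists, and the walk stops. Otherwise take the least $k$ with $\Delta_k\leq0$, and let $y$ be the last column of the adjugate of $N_k$. Then $y_k=\Delta_{k-1}>0$ and $N_ky=(0,\dots,0,\Delta_k)\T$, so $y\T N_ky=\Delta_{k-1}\Delta_k\leq0$. Padded with zeros, $y$ is the required vector.

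The entries of $N$ are $O(n^2)$. Those of $y$ are, up to sign, minors of $N$, so they are integers of $O(n\log n)$ bits. Each move has $t=(\pm1-x_v)/y_v$ for some $v$, so a common denominator of the coordinates of $x$ need only be multiplied by $|y_v|$. There are at most $n$ moves and $x$ stays in $[-1,1]^V$, so its coordinates always have $O(n^2\log n)$ bits. The whole algorithm therefore runs in polynomial time in exact arithmetic.
\end{proof}

\section*{Further Research}

The walk separates the two cases for $\eps<1/20$, whereas semidefinite programming reaches $\eps<0.3105$ by~\cite{GM}. Can an equally elementary argument, perhaps one that produces more than two communities, cover that larger range?

\end{document}
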